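\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{On the exact spectral bias of deep KANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov-Arnold Networks (KANs) are widely believed to learn all frequencies at about the same speed, in contrast to multi-layer perceptrons (MLPs). The theoretical support for this belief is a theorem of Wang, Siegel, Liu and Hou on a single KAN layer, which is a linear model.

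We determine the spectral bias of KANs of every depth $L\geq2$ in the kernel regime. In input dimension $d\ge 2$, the tangent kernel is spectrally equivalent to $(1-\Delta)^{-(d-1)/2}$ up to the resolution of the grid. Frequency $\omega$ is learned in time of order $\omega^{d-1}$, compared with $\omega^{d+1}$ for ReLU MLPs. Thus KANs gain exactly two powers of the frequency, and the polynomial bias disappears only for $d=1$. The law holds for linearized training once the grid size is $\gtrsim\omega$ and the width is $\gtrsim\omega^{d-1}$, and for gradient descent on all layers at polynomial width. For two-layer KANs of any width with grid size $O(\omega)$, no training of a bounded inner layer can lower the exponent below $d-3/2$. As consequences, the KAN kernel is an optimal preconditioner for the Deep Ritz method in three dimensions, and a one-dimensional filter on the edges removes the bias up to a logarithm. Finally, for $d\geq3$, wide KANs trained to zero loss on noisy data attain minimax rates, and refining the grid reduces the effect of the noise.
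\end{abstract}

\section{Introduction}

Kolmogorov-Arnold Networks \cite{liu} replace the weights of an MLP by trainable univariate splines. Wang, Siegel, Liu and Hou \cite{wslh} showed that the two architectures represent similar classes of functions, and concluded that the important difference lies in training. MLPs fit low frequencies long before high ones \cite{rahaman}. For a single KAN layer, on the other hand, the least squares Hessian is well conditioned uniformly in the grid size, apart from a few degenerate directions \cite[Theorem 4.1]{wslh}. From this theorem and from experiments, the authors of \cite{wslh} drew the hypothesis that deep KANs learn all frequencies at similar rates. They used it to explain both the success of KANs on oscillatory PDEs and their tendency to overfit noise. They described the extrapolation to deep networks as heuristic and left a theory for that case open.

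This article provides such a theory. The answer depends on the input dimension $d$: a deep KAN needs time of order $\omega^{d-1}$ to learn frequency $\omega$. The exponent does not depend on the depth or the spline degree, and a finer grid does not improve it.

The reason is geometric. A spline attached to a neuron $h$ can oscillate across the level sets of $h$ at no extra cost, but it is constant along them. At frequency $\omega$ there are about $\omega^{d-1}$ distinguishable directions, and near a given point each neuron serves only one of them. The single-layer theorem cannot detect this, because a single layer represents only additive functions, whose frequencies lie on the coordinate axes. For a deep KAN, averaging over the neurons produces a kernel which behaves like the Coulomb potential $1/|x-y|$, cut off at a height proportional to the grid size $G$. The tail of this kernel sets the spectral bias. On a finite sample its height acts as a ridge penalty, and this determines how KANs overfit.

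\paragraph{Our contribution.} We prove the following results.
\begin{itemize}
\item We give matching upper and lower bounds for the tangent kernel of a KAN of any depth (Theorem \ref{thm:kernel}). We derive the learning time $\omega^{d-1}$ at finite width, uniformly in the grid size and, for $d\geq 2$, without logarithmic losses (Theorem \ref{thm:time}).
\item We show that the bias is not an artifact of the initialization. It persists after grid extension of a trained deep KAN (Proposition \ref{prop:any}), and under feature learning in two-layer KANs of any width (Theorem \ref{thm:oracle}).
\item We show that the KAN kernel cancels the ill-conditioning of the Deep Ritz loss when $d=3$, and that filtering the spline gradients removes the bias in every dimension (Corollaries \ref{cor:ritz} and \ref{cor:filter}).
\item We bound the test error of a wide KAN trained to interpolate noisy data from above and below. With a suitable grid it is minimax optimal (Theorem \ref{thm:noise}).
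\end{itemize}

\section{Prior Work}

For wide MLPs, spectral bias is described by the neural tangent kernel \cite{jacot}. With ReLU activations and $d$-dimensional data, its eigenvalue at frequency $\omega$ is of order $\omega^{-(d+1)}$ at every depth \cite{basri,bietti,li}. Hong et al.\ \cite{hong} showed that hat functions remove the bias of shallow networks in one dimension, and the single-layer KAN theorem of \cite{wslh} is in the same spirit.

Tangent kernels of KANs have been examined numerically in \cite{kinn,chiu}. The works \cite{actor,southworth} interpret the B-spline basis as a preconditioner for a ReLU basis and build multilevel methods on this. Zeng et al.\ \cite{zeng} report that autocorrelated inputs bring spectral bias back, and Ni et al.\ \cite{ni} observe that the advantage of KANs shrinks when the target couples several coordinates. Convergence of gradient descent for two-layer KANs is proved in \cite{gao,pwang}. To our knowledge, the dependence of the learning time on the frequency has not been determined for KANs with hidden layers.

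Interpolation of noisy data can be harmless in high dimensions \cite{bartlett} and for local averaging with singular weights \cite{belkin}. In fixed dimension it is inconsistent for the Laplace kernel \cite{rakhlin} and for ReLU tangent kernels \cite{haas}. Haas et al.\ \cite{haas} recover optimal rates, up to logarithms, by adding a narrow spike to the kernel, and they design activation functions that produce such spikes. This is the closest precedent for Theorem \ref{thm:noise}, and we use the same division into a smooth part and a spiky part. In a KAN both parts come from the B-splines, and there is no gap between their scales.

Several of our tools are classical. Averaging projections over directions gives a Riesz potential of order $d-1$, which is inverted by a ramp filter. This underlies tomography \cite{natterer} and ridgelet analysis \cite{candes}. Delbridge et al.\ \cite{delbridge} obtained a kernel with a $1/|x-y|$ tail by averaging one-dimensional Gaussian kernels over random projections. We also use Gaussian conditioning as in \cite{arora}, lazy training \cite{chizat}, Maurey's sampling argument \cite{barron} and sampling inequalities \cite{nww}.

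\section{Deep KANs and Their Training}

\subsection{Review of the KAN Architecture}

Let $\Omega=[-1,1]^d$ carry the uniform probability measure, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. We consider KANs of depth $L\geq2$ and shape $[n_0,\dots,n_L]=[d,W,\dots,W,1]$. The neurons are given by $h_0(x)=x$ and
\begin{equation}\label{eq:kan}
h_{l+1,j}=\sum_{i=1}^{n_l}\phi_{l,i,j}(h_{l,i}),\qquad
\phi_{l,i,j}(u)=w_{l,j,i}\,b(u)+\sum_{m\in\mathbb Z}c_{l,i,j,m}\,B(Gu-U_{l,i}-m).
\end{equation}
The output is $h_L$. Here $b(u)=u/(1+e^{-u})$ is the SiLU function, $B$ is the cardinal B-spline of degree $k\geq2$, and $G\geq 1$ is the grid size.

\paragraph{Initialization} In \cite{liu} the SiLU weights are random, the splines start close to zero, and each grid is moved to cover the range of its neuron. We take independent weights $w_{l,j,i}\sim N(0,1/n_l)$ and $c=0$. We use a fixed grid of spacing $1/G$ on the whole line, with independent offsets $U_{l,i}$ uniform on $[0,1]$. A coefficient is updated only if its B-spline meets the range of its neuron.

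\paragraph{Training} We run gradient descent on half the mean squared error, with step size $\eta G/W$ for all spline coefficients and $\eta\beta/W$ for all SiLU weights, where $0\leq\beta\leq G$. The choice $\beta=G$ gives a single step size for all parameters, and $\beta=0$ freezes the SiLU weights. After $m$ steps we call $t=\eta m$ the \emph{time}.

Equivalently, write $c=\sqrt{G/W}\,\theta^c$ and $w=w^{\rm init}+\sqrt{\beta/W}\,\theta^w$, and run gradient descent on $\theta=(\theta^c,\theta^w)$ with step size $\eta$, starting from $\theta=0$. We denote the output by $F_\theta$ and the tangent kernel by
\[
K_W(x,y)=\nabla_\theta F_0(x)\cdot\nabla_\theta F_0(y).
\]
Kernels are identified with their integral operators on $L^2(\Omega)$. The nonzero eigenvalues of $K_W$ are those of the Gauss--Newton matrix, which for one layer is the Hessian studied in \cite{wslh}, up to scaling.

\subsection{Frequency on the cube}

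Fix an integer $p\geq d+1$, as large as desired. Let $\Lambda\succeq I$ be the self-adjoint operator on $L^2(\Omega)$ for which $\Lambda^p$ has domain $H^p(\Omega)$ and $\|\Lambda^pg\|=\|g\|_{H^p}$. It plays the role of $(1-\Delta)^{1/2}$. Its $j$-th eigenvalue is $\asymp j^{1/d}$, and $\|g\|_s:=\|\Lambda^sg\|$ is an equivalent norm on $H^s(\Omega)$ for $0\leq s\leq p$, by interpolation. The norm $\|\cdot\|_{-s}$ is its dual.

Fix $C_0\geq1$. We say that $f$ \emph{has frequency} $\omega\geq1$ if
\[
\|f\|_p\leq C_0\,\omega^p\|f\|\qquad\text{and}\qquad\|f\|_{-p}\leq C_0\,\omega^{-p}\|f\|.
\]
Then $\|f\|_s\leq C_0\omega^s\|f\|$ for $|s|\leq p$. Examples are the waves $\chi(x)\cos(\xi\cdot x)$, with a fixed smooth cutoff $\chi$ supported inside $\Omega$ and $|\xi|=\omega$ large, and all combinations of eigenfunctions of $\Lambda$ with eigenvalues $\asymp\omega$.

Throughout, $\gamma=(d-1)/2$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $d,L,k,p,C_0$ and on the quantities declared fixed in a statement. They never depend on $G,W,\beta,\omega$ or the sample size. All proofs are in Appendix \ref{app}.

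\section{Spectral Bias}

\subsection{Spectral bias theory for deep KANs}

Our first theorem identifies the kernel of a wide KAN.

\begin{thm}\label{thm:kernel}
There is a deterministic continuous kernel $K$, independent of $W$, such that $\sup|K_W-K|\leq CG^3W^{-c}$ with probability at least $1-C/W$ whenever $W\geq G$. If $d\geq2$, then
\begin{equation}\label{eq:law}
c\,\Lambda^{1-d}-CG^{1-d}I\;\preceq\;K\;\preceq\;C\Lambda^{1-d}+C\beta\Lambda^{-2p}.
\end{equation}
In particular, the $j$-th largest eigenvalue of $K$ is $\asymp j^{-(d-1)/d}$ for $\beta^{d/(2p+1-d)}\leq j\leq cG^d$.
\end{thm}

Since $p$ is arbitrary, training the SiLU weights affects the order of at most $G^{o(1)}$ eigenvalues. The next theorem gives the learning time. Its first part applies at much smaller widths, and allows $G$ to be arbitrarily large compared with $W$.

\begin{thm}\label{thm:time}
Fix $d\geq 1$ and $\eps,\delta\in(0,1)$. There is a constant $C$ with the following property. Let $f$ be a non-random function of frequency $\omega$, and suppose that
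\[
G\geq C\omega,\qquad W\geq C\omega^{d-1},\qquad\beta\leq\omega^{2p+1-d}.
\]
Then, with probability at least $1-\delta$, the following holds for every step size $\eta\leq1/\|K_W\|$.
\begin{enumerate}
\item[(a)] The residual $r_m=(I-\eta K_W)^mf$ of the linearized network satisfies
\[
\|r_m\|\geq(1-\eps)\|f\|\ \text{ if }\ t\leq\omega^{d-1}/C,\qquad
\|r_m\|\leq\eps\|f\|\ \text{ if }\ t\geq C\omega^{d-1}.
\]
For $d=1$ the first condition is replaced by $t\leq1/(C\log2G)$.
\item[(b)] Let $T\geq1$ and $W^{1/4}\geq CG^3T^2\|f\|$. Train the KAN itself by gradient descent on the target $F_0+f$. Then its residual $r_m=F_0+f-F_{\theta_m}$ satisfies the same two bounds for all $t\leq T$.
\end{enumerate}
\end{thm}

For $d=1$ a KAN of constant width thus learns every frequency up to $G/C$ in constant time in the linearized dynamics. This agrees with the one-dimensional experiments of \cite{wslh}. For $d\geq2$ the hypothesis of equal rates fails. Indeed, a KAN in dimension $d+2$ has the same exponent as a ReLU MLP in dimension $d$.

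\begin{remark}
Part (b) covers residuals of unit size at polynomial width, and small residuals at the width of part (a). If $d\geq2$, $\beta\leq1$ and $W$ is a large power of $G$, then $\|K_W\|\asymp1$ by Theorem \ref{thm:kernel}. Time and number of steps are then comparable for the largest admissible step size.
\end{remark}

\begin{remark}
For $L=2$, the smallest network allowed in part (a) has $O(WG)=O(\omega^d)$ active coefficients. This is the order of the number of modes of frequency $\omega$.
\end{remark}

\subsection{Spectral bias away from the initialization}

One may hope that training on a coarse grid, followed by grid extension, leads to a better kernel. It does not improve the exponent.

\begin{prop}\label{prop:any}
Fix a KAN of the form \eqref{eq:kan} with any width, depth and parameter values. Fix a continuous function $\chi$, supported inside $\Omega$, such that no hidden neuron has a critical point on its support. Extend the grids to any multiple $G$ of their size, and let $K'$ be the tangent kernel of the spline coefficients of the extended network. Put $e_\xi(x)=\chi(x)e^{i\xi\cdot x}$. Then the average of $\ip{e_\xi}{K'e_\xi}$ over $|\xi|\leq\omega$ is at most $C\omega^{1-d}$ for all $\omega\geq 1$, where $C$ depends only on $\chi$ and the original network.
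\end{prop}

For two layers we can go further, and allow the features to be chosen at each step with full knowledge of the target. As in \cite[Section 4.3]{wslh}, the target is a random field.

\begin{thm}\label{thm:oracle}
Let $f$ be uniformly distributed on the unit sphere of a subspace of $L^2(\Omega)$ of dimension $N\geq2$, and let $M\geq1$. With probability at least $1-1/N$ the following holds for all widths $W$ simultaneously.

Consider a $[d,W,1]$ KAN with grid size $G$ whose outer layer has no SiLU term and starts from zero. Let the inner layer change arbitrarily from step to step, subject only to its coefficients lying in $[-M,M]$. Let the outer coefficients follow gradient descent on the target $f$, with a constant step size which at every iterate is at most the reciprocal of the largest eigenvalue of their Hessian. Then reaching $L^2$ error $1/2$ takes at least
\[
\frac{cN}{MG^{3/2}\log(MGN)}\quad\text{steps}.
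\]
\end{thm}

For random fields of frequency $\omega$ we have $N\asymp\omega^d$. With $G=O(\omega)$ and $M=O(1)$ the bound is of order $\omega^{d-3/2}/\log\omega$. So a polynomial bias survives feature learning in every dimension $d\geq2$.

\subsection{Solving PDEs and removing the bias}

The two corollaries below concern the \emph{limiting model}. This is the linear model $F_0+g$, where $g$ ranges over the reproducing kernel Hilbert space of $K$ and gradients are taken in that space. We assume $\beta\leq1$ is fixed.

The Deep Ritz method minimizes $\frac12a(u,u)-\ell(u)$ over $H^1(\Omega)$, where $\ell$ is a bounded functional and $\|u\|_a^2=a(u,u)\asymp\|u\|_{H^1}^2$. The Poisson energy with a boundary penalty, used in \cite{wslh}, has this form. The energy amplifies frequency $\omega$ by $\omega^2$ and the kernel damps it by $\omega^{1-d}$. These effects cancel in three dimensions.

\begin{cor}\label{cor:ritz}
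Let $d=3$ and fix the form $a$. There are $\eta,c>0$ such that for every $\ell$, with minimizer $u^*$, the iterates $u_m$ of the limiting model satisfy
\[
\lim_{G\to\infty}\|u_m-u^*\|_a\leq(1-c)^m\|u_0-u^*\|_a\qquad\text{for all }m.
\]
\end{cor}

For regression, the missing factor $\omega^{d-1}$ can be supplied on each edge separately. Let $(\partial^2c)_m=c_{m+1}-2c_m+c_{m-1}$.

\begin{cor}\label{cor:filter}
Let $d\geq1$, and apply the filter $(I-G^2\partial^2)^{(d-1)/2}$ to the gradient of each sequence of spline coefficients. With $\eta=c/\log2G$, the residual of the corresponding limiting model satisfies
\[
\|r_m\|\lesssim G^{-1}\|r_0\|_{H^1}+\sqrt{\log(2G)/m}\;\|r_0\|.
\]
\end{cor}

All frequencies up to $cG$ are therefore learned to fixed accuracy in $O(\log G)$ steps. For odd $d$ the filter is a stencil with $d$ points.

\section{Noise and Overfitting}

In \cite{wslh}, the weak spectral bias of KANs is held responsible for overfitting, and grid coarsening is suggested as a remedy. We now consider the extreme case, in which a wide KAN is trained until it fits noisy labels exactly. Let $x_1,\dots,x_n$ be independent and uniform on $\Omega$, and let $y_i=f(x_i)+\zeta_i$ with independent $\zeta_i\sim N(0,\sigma^2)$.

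\begin{thm}\label{thm:noise}
Fix $d\geq3$, $0<s\leq(d-1)/2$ and $\sigma,\eps,\delta>0$. Let $\|f\|_{H^s}\leq1$, $n\geq C$, and
\[
n^{1/d+\eps}\leq G\leq n^{1-\eps},\qquad W\geq n^C,\qquad\eta\leq c/G,\qquad 0\leq\beta\leq G.
\]
With probability at least $1-\delta$, gradient descent on the empirical loss converges to a KAN $F_\infty$ with $F_\infty(x_i)=y_i$ for all $i$, and
\begin{equation}\label{eq:risk}
\Big(\frac n{G^d}\Big)^{\frac1{d-1}}\;\lesssim\;\|F_\infty-f\|^2\;\lesssim\;\Big(\frac n{G^d}\Big)^{\frac1{d-1}}+\Big(\frac Gn\Big)^{\frac{2s}{d-1}}.
\end{equation}
In particular, $G\asymp n^{(2s+1)/(2s+d)}$ gives $\|F_\infty-f\|^2\lesssim n^{-2s/(2s+d)}$.
\end{thm}

This is the minimax rate \cite{stone}, and it is attained without early stopping or a penalty. The range of $s$ includes Lipschitz targets in every dimension $d\geq3$. By contrast, interpolation with the ReLU tangent kernel is not even consistent \cite{haas}.

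\begin{remark}
The first term in \eqref{eq:risk} is the error caused by the noise, and it decreases when the grid is refined. Coarsening may well help a network that is too small to interpolate. In the regime of Theorem \ref{thm:noise} it has the opposite effect, since the grid acts like a ridge penalty of size $G/n$.
\end{remark}

\section{Concluding Remarks}

Deep KANs are less biased toward low frequencies than ReLU MLPs, as proposed in \cite{wslh}, and in the kernel regime the difference is exactly two powers of the frequency. This removes the bias for regression in one dimension and for the Deep Ritz method in three dimensions. The bias that remains for regression in dimension $d\geq3$ is strong enough to make interpolation of noise harmless.

The exact exponent is proved only for training that stays close to the initialization, and we have not optimized the polynomial widths needed for this. For narrow networks with three or more layers, feature learning might lower the exponent: Proposition \ref{prop:any} controls only instantaneous rates, and Theorem \ref{thm:oracle} covers only two layers. Other open questions are the behavior of Adam and LBFGS, and the optimal rates for targets smoother than $H^{(d-1)/2}$.

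\begin{thebibliography}{99}\small
\bibitem{actor} J. A. Actor, G. Harper, B. Southworth, E. C. Cyr. Leveraging KANs for expedient training of multichannel MLPs via preconditioning and geometric refinement. arXiv:2505.18131, 2025.
\bibitem{aronszajn} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{bartlett} P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. \emph{PNAS} 117, 2020.
\bibitem{basri} R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. \emph{NeurIPS}, 2019.
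\bibitem{belkin} M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.
\bibitem{bietti} A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021.
\bibitem{candes} E. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem{chiu} S.-T. Chiu, S. W. Cheung, U. Braga-Neto, C. S. Lee, R. P. Li. Free-RBF-KAN: Kolmogorov-Arnold networks with adaptive radial basis functions for efficient function learning. arXiv:2601.07760, 2026.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{delbridge} I. Delbridge, D. Bindel, A. G. Wilson. Randomly projected additive Gaussian processes for regression. \emph{ICML}, 2020.
\bibitem{gao} Y. Gao, V. Y. F. Tan. On the convergence of (stochastic) gradient descent for Kolmogorov--Arnold networks. arXiv:2410.08041, 2024.
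\bibitem{haas} M. Haas, D. Holzm\"uller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem{hong} Q. Hong, J. W. Siegel, Q. Tan, J. Xu. On the activation function dependence of the spectral bias of neural networks. arXiv:2208.04924, 2022.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{li} Y. Li, Z. Yu, G. Chen, Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. \emph{JMLR} 25, 2024.
\bibitem{liu} Z. Liu, Y. Wang, S. Vaidya, F. Ruehle, J. Halverson, M. Solja\v ci\'c, T. Y. Hou, M. Tegmark. KAN: Kolmogorov-Arnold networks. \emph{ICLR}, 2025.
\bibitem{nww} F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74, 2005.
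\bibitem{natterer} F. Natterer. \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem{ni} Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Kolmogorov-Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480, 2026.
\bibitem{rahaman} N. Rahaman et al. On the spectral bias of neural networks. \emph{ICML}, 2019.
\bibitem{rakhlin} A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\bibitem{southworth} B. S. Southworth, J. A. Actor, G. Harper, E. C. Cyr. Multilevel training for Kolmogorov Arnold networks. arXiv:2603.04827, 2026.
\bibitem{sc} I. Steinwart, A. Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem{stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{pwang} P. Wang, J. Zhou, P. Liznerski, M. Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov-Arnold networks. arXiv:2601.22409, 2026.
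\bibitem{wslh} Y. Wang, J. W. Siegel, Z. Liu, T. Y. Hou. On the expressiveness and spectral bias of KANs. \emph{ICLR}, 2025. arXiv:2410.01803.
\bibitem{kinn} Y. Wang et al. Kolmogorov--Arnold-informed neural network: a physics-informed deep learning framework for solving forward and inverse problems based on Kolmogorov--Arnold networks. arXiv:2406.11045, 2024.
\bibitem{zeng} C. Zeng, J. Wang, Q. Wang. Autocorrelation reintroduces spectral bias in KANs for time series forecasting. arXiv:2604.23518, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

For a continuous positive semidefinite kernel $A$ on $\Omega$, let $\cH_A$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_A$. Products of kernels are taken pointwise. We use the following standard facts \cite{aronszajn}, \cite[Chapter 4]{sc}.
\begin{itemize}
\item The order $A\preceq A'$ is the same for kernels and for operators. It is equivalent to $\|g\|_{A'}\leq\|g\|_A$ on $\cH_A$, and it is preserved under products with a positive semidefinite kernel.
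\item Every $g\in\cH_{A+A'}$ splits as $g_1+g_2$ with $\|g\|_{A+A'}^2=\|g_1\|_A^2+\|g_2\|_{A'}^2$.
\item If $A\in C^{2|\nu|}$, the squared norm of $\partial^\nu:\cH_A\to L^2$ is the operator norm of the kernel $\partial_x^\nu\partial_y^\nu A$.
\end{itemize}
If $\eta\|A\|\leq1$, $t=\eta m$ and $g\in\cH_A$, the spectral theorem gives
\begin{equation}\label{eq:spectral}
\|(I-\eta A)^mf\|^2\geq\|f\|^2-2t\ip f{Af},\qquad
\|(I-\eta A)^mf\|\leq\|f-g\|+t^{-1/2}\|g\|_A .
\end{equation}

\subsection{The kernel at initialization}

At initialization $h_{l+1}=V_lz_l$, where $z_l=b(h_l)/\sqrt{n_l}$ and the $V_l$ are independent matrices with standard Gaussian entries. The vectors $a_l=\partial F_0/\partial h_l$ satisfy $a_L=1$ and $a_l=b'(h_l)\odot V_l^Ta_{l+1}/\sqrt W$ for $1\leq l<L$. For $0\leq l<L$ define
\begin{gather*}
\Sigma_l(x,y)=z_l(x)\cdot z_l(y),\qquad\Pi_l(x,y)=a_{l+1}(x)\cdot a_{l+1}(y),\\
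\kappa_l(x,y)=\frac G{n_l}\sum_{i,m}B(Gh_{l,i}(x)-U_{l,i}-m)\,B(Gh_{l,i}(y)-U_{l,i}-m).
\end{gather*}
The chain rule gives
\begin{equation}\label{eq:KW}
K_W=\sum_{l=0}^{L-1}\frac{n_l}W(\kappa_l+\beta\Sigma_l)\,\Pi_l .
\end{equation}
For a kernel $\Sigma$ put $D_\Sigma(x,y)^2=\Sigma(x,x)+\Sigma(y,y)-2\Sigma(x,y)$. Let $\mu(\tau)=|\hat B(\tau)|^2=\big(\frac{\sin(\tau/2)}{\tau/2}\big)^{2k+2}$. Averaging over an offset $U$ and using Parseval's identity, we get
\begin{equation}\label{eq:offset}
\E_U\,G\sum_mB(Gu-U-m)B(Gv-U-m)=\frac1{2\pi}\int_\R\mu(\tau/G)e^{i\tau(u-v)}\,d\tau .
\end{equation}
Given $z_{l-1}$, the $h_{l,i}$ are independent centered Gaussian processes with covariance $\Sigma_{l-1}$. Hence, for $l\geq1$,
\begin{equation}\label{eq:mean}
\E[\kappa_l\mid z_{l-1}]=\kappa[\Sigma_{l-1}],\qquad\text{where}\quad
\kappa[\Sigma]:=\frac1\pi\int_0^\infty\mu(\tau/G)\,e^{-\tau^2D_\Sigma^2/2}\,d\tau .
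\end{equation}

Define smooth deterministic kernels by $\bar\Sigma_0=\Sigma_0$, $\bar\Pi_{L-1}=1$ and
\[
\bar\Sigma_l(x,y)=\E\,b(u_l(x))b(u_l(y)),\qquad
\bar\Pi_{l-1}(x,y)=\bar\Pi_l(x,y)\,\E\,b'(u_l(x))b'(u_l(y)),
\]
where $u_l$ is a centered Gaussian process with covariance $\bar\Sigma_{l-1}$. The limiting kernel is
\begin{equation}\label{eq:K}
K=\sum_{l=1}^{L-1}\big(\kappa[\bar\Sigma_{l-1}]+\beta\bar\Sigma_l\big)\bar\Pi_l .
\end{equation}
The function $b(u)-u/2$ is even. This gives $\bar\Sigma_l\succeq\bar\Sigma_{l-1}/4$ and $\E\,b'(u_l(x))=1/2$. Moreover $b'\geq0.07$ on $[-1,1]$, and $u_l(0)=0$. Therefore
\begin{equation}\label{eq:nondeg}
D_{\bar\Sigma_l}(x,y)\geq c|x-y|,\qquad\bar\Pi_1(x,0)=4^{2-L},\qquad\bar\Pi_1\succeq4^{2-L}.
\end{equation}
The last inequality compares $\bar\Pi_1$ with a constant kernel. It is the general bound $\Pi\succeq\Pi(\cdot,0)\Pi(0,\cdot)/\Pi(0,0)$.

\begin{lem}\label{lem:init}
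Let $r=2(p+d)$. With probability at least $1-C/W$, for all $l$,
\[
\|\Sigma_l-\bar\Sigma_l\|_{C^r}+\|\Pi_l-\bar\Pi_l\|_{C^r}\leq W^{-c},\qquad
D_{\Sigma_l}(x,y)\geq c|x-y|,\qquad\|V_l\|\leq3\sqrt W,
\]
and $\sup_x\|V_l^Ta_{l+1}(x)\|_{\ell^\infty}\leq W^{1/4}$ for $l\geq1$.
\end{lem}

\begin{proof}
Write $X\prec Y$ if $\mathbb P(|X|>W^\epsilon Y)=O(W^{-q})$ for all $\epsilon,q>0$. The bound on $\|V_l\|$ is standard and fails with exponentially small probability.

Suppose that all derivatives of $z_l$ have Euclidean norm $\prec1$, uniformly on $\Omega$. Gaussian moment bounds and the Sobolev embedding give $\max_j\|h_{l+1,j}\|_{C^q}\prec1$ for every $q$. All derivatives of $b$ are bounded, so $z_{l+1}$ has the same property. By the Leibniz rule, so does each $a_l$. Hence all $C^q$ norms of $\Sigma_l$ and $\Pi_l$ are $\prec1$.

Fix $x,y$. Given $z_{l-1}$, both $\Sigma_l(x,y)$ and $S_l:=W^{-1}\sum_ib'(h_{l,i}(x))b'(h_{l,i}(y))$ are averages of independent subexponential variables. They differ from their conditional means by $\prec W^{-1/2}$. These means are locally $\frac12$-H\"older functions of the $2\times2$ covariance matrix, because the matrix square root is. By induction, $\Sigma_l(x,y)$ and $S_l$ differ from their limits by $\prec W^{-c}$.

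For $l\leq L-2$ we have $a_{l+1}(x)=M(x)V_{L-1}^T/\sqrt W$, where $M(x)$ is independent of $V_{L-1}$ and $\|M(x)\|\prec1$. Consequently
\begin{equation}\label{eq:deloc}
v\cdot a_{l+1}(x)\prec1\quad\text{whenever $v$ is independent of $V_{L-1}$ jointly with $M(x)$, and }|v|\prec\sqrt W.
\end{equation}
Applied to the columns of $V_l$, this gives $\|V_l^Ta_{l+1}(x)\|_{\ell^\infty}\prec1$. The same bound is clear for $l=L-1$.

For $1\leq l\leq L-2$, let $P$ project onto the span of $z_l(x)$ and $z_l(y)$. Put $\tilde V=V_l(I-P)+V'P$, where $V'$ is an independent copy of $V_l$. The values of $a_{l+1}$ at $x,y$ depend on $V_l$ only through $V_lP$. So $\tilde V$ is a standard Gaussian matrix, independent of the values of $h_l$ and $a_{l+1}$ at $x,y$. Since $P$ has rank at most two, \eqref{eq:deloc} gives
\[
|(V_l-\tilde V)^Ta_{l+1}|=|P(V_l-V')^Ta_{l+1}|\prec1\quad\text{at $x$ and at $y$.}
\]
For $l=L-1$ take $\tilde V=V_l$. Replacing $V_l$ by $\tilde V$ changes $\Pi_{l-1}(x,y)=a_l(x)\cdot a_l(y)$ by $\prec W^{-1/2}$. The result is an average of conditionally independent subexponential terms with mean $S_l\Pi_l(x,y)$. Downward induction gives $\Pi_l(x,y)-\bar\Pi_l(x,y)\prec W^{-c}$.

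All these functions have Lipschitz constants $\prec\sqrt W$, so a union bound over a net makes the estimates uniform in $x,y$. Interpolation between $C^0$ and $C^{2r}$ gives the $C^r$ estimate. Finally, $|D_\Sigma^2-D_{\bar\Sigma}^2|\lesssim\|\Sigma-\bar\Sigma\|_{C^2}|x-y|^2$, and \eqref{eq:nondeg} gives the lower bound on $D_{\Sigma_l}$.
\end{proof}

\subsection{Upper and lower bounds for the kernel}

\begin{lem}\label{lem:upper}
Let $\Sigma,\Pi$ be positive semidefinite kernels with $C^{2p}$ norms $\lesssim1$, and suppose that $D_\Sigma\gtrsim|x-y|$. Then $T_\tau=e^{-\tau^2D_\Sigma^2/2}\Pi$ satisfies
\begin{equation}\label{eq:Ttau}
T_\tau\preceq C(1+\tau)^{-d}\Big(I+\big(\tfrac{\Lambda}{1+\tau}\big)^{2p}\Big)^{-1}\qquad(\tau\geq0).
\end{equation}
Consequently $\Pi\preceq C\Lambda^{-2p}$. Also $\kappa[\Sigma]\Pi\preceq C\Lambda^{1-d}$ if $d\geq2$, and $\kappa[\Sigma]\Pi\preceq C\log(2G)I$ if $d=1$.
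\end{lem}

\begin{proof}
The first derivatives of $D_\Sigma^2$ are $O(|x-y|)$ and the higher ones are bounded. By the chain rule, every derivative of $T_\tau$ of total order $j\leq2p$ is bounded by $C(1+\tau)^je^{-c\tau^2|x-y|^2}$. By the Schur test, its operator norm is $\lesssim(1+\tau)^{j-d}$. Hence
\[
\|g\|^2+(1+\tau)^{-2p}\|g\|_p^2\lesssim(1+\tau)^{-d}\|g\|_{T_\tau}^2,
\]
and \eqref{eq:Ttau} is the dual inequality. For the remaining claims, take $\tau=0$, or integrate \eqref{eq:Ttau} against $\mu(\tau/G)\leq\min(1,4G^2/\tau^2)$.
\end{proof}

The lower bound comes from the splines attached to the first hidden layer. For $v\sim N(0,I_d)$ and a uniform offset $U$, define
\[
\psi_{v,U}(x)=\mathbf 1_{\{1\leq|v|\leq2\}}\big(\sqrt G\,B(Gv\cdot z_0(x)-U-m)\big)_{m\in\mathbb Z},\qquad
\kappa^\flat(x,y)=\E\,\psi_{v,U}(x)\cdot\psi_{v,U}(y).
\]
Then $\kappa^\flat\preceq\kappa[\Sigma_0]$, so \eqref{eq:nondeg} gives $K\succeq c\kappa^\flat$.

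\begin{lem}\label{lem:lower}
Let $\gamma\leq s\leq p$ and $f\in H^s(\Omega)$. There is $g\in\cH_{\kappa^\flat}$ with $\|g\|_{\kappa^\flat}\lesssim\|f\|_\gamma$ and $\|f-g\|\lesssim G^{-s}\|f\|_s$.
\end{lem}

\begin{proof}
Let $\varphi$ be the density of $v$. By \eqref{eq:offset} and the substitution $\xi=\tau v$,
\[
\kappa^\flat(x,y)=\int_{\R^d}S(\xi)e^{i\xi\cdot(z_0(x)-z_0(y))}\,d\xi,\qquad
S(\xi)=\frac1\pi\int_{|\xi|/2}^{|\xi|}\mu(\tau/G)\,\tau^{-d}\varphi(\xi/\tau)\,d\tau .
\]
Thus $S(\xi)\gtrsim|\xi|^{1-d}$ for $|\xi|\leq G$. The map $z_0$ is a smooth diffeomorphism of $\Omega$ onto a cube. Extend $f\circ z_0^{-1}$ to $\tilde f$ on $\R^d$ by an extension operator which is bounded on all Sobolev spaces of order $0$ to $p$. Let $\tilde g$ be the Fourier truncation of $\tilde f$ to $|\xi|\leq G$, and put $g=\tilde g\circ z_0$. Then $\|f-g\|\lesssim G^{-s}\|f\|_s$, and
\[
\|g\|_{\kappa^\flat}^2\lesssim\int_{|\xi|\leq G}\frac{|\widehat{\tilde f}(\xi)|^2}{S(\xi)}\,d\xi\lesssim\|f\|_\gamma^2.\qedhere
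\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
For $l\geq1$, $\kappa_l(x,y)$ is an average of $W$ conditionally independent variables in $[0,G]$, and its Lipschitz constant is $\prec G^2$. Hoeffding's inequality and a net give $\sup|\kappa_l-\kappa[\Sigma_{l-1}]|\prec GW^{-1/2}$ for $W\geq G$. By \eqref{eq:mean}, $\kappa[\Sigma]$ is a $CG^3$-Lipschitz function of $D_\Sigma^2$. The term $l=0$ of \eqref{eq:KW} is $O(G/W)$. Lemma \ref{lem:init} now gives the bound on $K_W-K$.

The upper bound in \eqref{eq:law} is Lemma \ref{lem:upper}, applied to each term of \eqref{eq:K}. For the lower bound, let $u\in L^2$ and $f\in H^\gamma$, and take $g$ from Lemma \ref{lem:lower} with $s=\gamma$. Then
\[
|\ip uf|\leq\ip u{Ku}^{1/2}\|g\|_K+\|u\|\|f-g\|\lesssim\big(\ip u{Ku}^{1/2}+G^{-\gamma}\|u\|\big)\|f\|_\gamma .
\]
Taking the supremum over $f$ gives $\|u\|_{-\gamma}^2\lesssim\ip u{Ku}+G^{1-d}\|u\|^2$. The eigenvalue estimate follows from the min-max principle.
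\end{proof}

\subsection{The learning time}

\begin{lem}\label{lem:jac}
On the event of Lemma \ref{lem:init}, for all $x\in\Omega$ and $|\theta|\leq W^{1/4}/G^2$,
\[
|\nabla_\theta F_\theta(x)|\lesssim\sqrt G,\qquad
|\nabla_\theta F_\theta(x)-\nabla_\theta F_0(x)|\lesssim\vartheta|\theta|,\qquad\text{where }\vartheta:=G^2W^{-1/4}.
\]
\end{lem}

\begin{proof}
Arrange the parameters of layer $l$ as a matrix $\theta_l$. Then $h_{l+1}^\theta=V_lb(h_l^\theta)/\sqrt{n_l}+\theta_l\Psi_l(h_l^\theta)$, where the vector $\Psi_l(h)$ has entries $\sqrt{G/W}\,B(Gh_i-U_{l,i}-m)$ and $\sqrt{\beta/W}\,b(h_i)$. We have $|\Psi_l(h_l^0)|\lesssim\sqrt G$ and $\|D\Psi_l\|\lesssim G^{3/2}W^{-1/2}$. Since $h_0^\theta=x$, induction on $l$ gives $|h_l^\theta-h_l^0|\lesssim\sqrt G|\theta|$.

For $1\leq l<L$ the backward recursion is
\[
a_l^\theta=b'(h_l^\theta)\odot V_l^Ta_{l+1}^\theta/\sqrt W+D\Psi_l(h_l^\theta)^T\theta_l^Ta_{l+1}^\theta .
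\]
The $\ell^\infty$ bound of Lemma \ref{lem:init} gives
\[
|a_l^\theta-a_l^0|\lesssim|a_{l+1}^\theta-a_{l+1}^0|+W^{-1/4}|h_l^\theta-h_l^0|+G^{3/2}W^{-1/2}|\theta|\,|a_{l+1}^\theta|.
\]
Hence $|a_l^\theta-a_l^0|\lesssim G^{3/2}W^{-1/4}|\theta|$. Both claims now follow from $\nabla_{\theta_l}F_\theta=a_{l+1}^\theta\otimes\Psi_l(h_l^\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
We work on the event of Lemma \ref{lem:init}. For part (a), normalize $\|f\|=1$.

\emph{Slow learning.} Let $\Pi^*$ be the restriction to $\Omega$ of the translation invariant kernel with spectral density $(1+|\xi|^2)^{-p-d}$. It is of class $C^{2p}$, and its Hilbert space is $H^{p+d}(\Omega)$. Since $\|\Pi_l\|_{C^r}\lesssim1$, the space $\cH_{\Pi_l}$ embeds boundedly in $H^{p+d}$. So $\Pi_l\preceq C\Pi^*$, and therefore $\kappa_l\Pi_l\preceq C\kappa_l\Pi^*$. This removes the dependence between the two factors.

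For $l\geq1$, condition on $z_{l-1}$ and use \eqref{eq:mean}, Lemma \ref{lem:upper} and Markov's inequality. With probability at least $1-\delta/3$ we get $\ip f{(\kappa_l\Pi_l)f}\lesssim\|f\|_{-\gamma}^2\lesssim\omega^{1-d}$ for all $l\geq1$. For $d=1$ the bound is $C\log2G$.

The terms of \eqref{eq:KW} containing $\beta$ contribute $\lesssim\beta\|f\|_{-p}^2\lesssim\omega^{1-d}$. The kernel $\kappa_0$ is pointwise nonnegative with bounded row integrals, so $(d/W)\kappa_0\Pi_0$ has operator norm $\lesssim1/W\lesssim\omega^{1-d}$. The first claim now follows from \eqref{eq:spectral}.

\emph{Fast learning.} Take $g$ from Lemma \ref{lem:lower} with $s=p$, so that $\|f-g\|\lesssim(\omega/G)^p$. We can write $g(x)=\E\,\psi_{v,U}(x)\cdot q(v,U)$ with $\E|q|^2=\|g\|_{\kappa^\flat}^2\lesssim\omega^{d-1}$. Let $(v_i,U_i)$ be the weights and offsets of the first hidden layer, and put
\[
g_W=\frac1W\sum_{i=1}^W\psi_{v_i,U_i}\cdot q(v_i,U_i).
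\]
When $|v|\geq1$, the variable $v\cdot z_0(x)$ has a bounded density for uniform $x$. Hence $\|\psi_{v,U}\cdot q\|\lesssim|q|$. It follows that
\[
\E\|g_W-g\|^2\lesssim\omega^{d-1}/W,\qquad\E\|g_W\|_{\kappa_1}^2\leq\E|q|^2\lesssim\omega^{d-1}.
\]
By Markov's inequality, both bounds hold without the expectation with probability at least $1-\delta/3$.

Put $\alpha=\Pi_1(\cdot,0)/\Pi_1(0,0)$. Lemma \ref{lem:init} and \eqref{eq:nondeg} give $\sup|\alpha-1|\lesssim W^{-c}$ and $K_W\succeq\kappa_1\Pi_1\succeq c\,\alpha(x)\kappa_1(x,y)\alpha(y)$. So $\|\alpha g_W\|_{K_W}^2\lesssim\omega^{d-1}$. Also $\|f-\alpha g_W\|\leq\eps/2$ when the constant in the hypotheses is large. The second claim follows from \eqref{eq:spectral}.

\emph{Part (b).} Let $J_\theta$ be the Jacobian of $\theta\mapsto F_\theta\in L^2$, and write $J=J_0$. Let $\tilde\theta_m$ be the iterates of the linearized network. The spectral theorem gives $|\tilde\theta_m|\leq\rho:=\sqrt T\|f\|$ for $t\leq T$. The difference $e_m=\theta_m-\tilde\theta_m$ satisfies
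\[
e_{m+1}=(I-\eta J^*J)e_m+\eta\big[(J_{\theta_m}-J)^*r_m-J^*(F_{\theta_m}-F_0-J\theta_m)\big].
\]
As long as $|\theta_m|\leq2\rho$, Lemma \ref{lem:jac} gives $\|r_m\|\lesssim\sqrt G\rho$ and bounds the bracket by $C\vartheta\sqrt G\rho^2$. By induction and the hypothesis on $W$, we get $|e_m|\leq CT\vartheta\sqrt G\rho^2\leq\rho$ for all $t\leq T$. The true and the linearized residuals therefore differ by $\lesssim T\vartheta G\rho^2=T^2G^3W^{-1/4}\|f\|^2$, which we can make at most $\eps\|f\|/2$. It remains to apply (a) with $\eps/2$.
\end{proof}

\subsection{Away from the initialization}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Grid extension changes neither the neurons, which are $C^1$, nor the vectors $a_l$. Hence
\[
|K'(x,y)|\leq CG\sum_{l<L}\sum_i\mathbf 1\{|h_{l,i}(x)-h_{l,i}(y)|\leq(k+1)/G\}.
\]
Choose an integrable $\Phi\geq\mathbf 1_{\{|\xi|\leq1\}}$ whose Fourier transform is supported in the unit ball. Since $\ip{e_\xi}{K'e_\xi}\geq0$, the average is at most
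\[
C\omega^{-d}\int\Phi(\xi/\omega)\ip{e_\xi}{K'e_\xi}\,d\xi\leq C\iint_{|x-y|\leq1/\omega}|\chi(x)\chi(y)K'(x,y)|\,dx\,dy .
\]
Let $\omega$ be large and let $x$ lie in the support of $\chi$. On the ball of radius $1/\omega$ about $x$, each $h_{l,i}$ has derivative at least $c$ in some fixed direction. By Fubini's theorem, its indicator is nonzero on a subset of this ball of measure at most $C\omega^{1-d}/G$. This proves the claim for large $\omega$. Bounded $\omega$ follows by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
For an admissible hidden neuron $h$ with offset $U$, put $B_i=B(Gh-U-i)$ and
\[
Z(h)^2=\sum_i\ip{B_i}f^2,\qquad S(h)^2=\sum_i\ip{B_i}1^2 .
\]
The $B_i$ are nonnegative and sum to $1$, and at most $CMG$ of them are nonzero. So $S(h)^2\gtrsim1/(MG)$.

By Cauchy--Schwarz, $\ip{B_i}f^2\leq\ip{B_i}1\ip{B_i}{f^2}$. Thus $f\mapsto Z(h)$ is a seminorm with Lipschitz constant at most $S(h)^{1/2}$. Also $\E Z(h)^2\leq\sum_i\|B_i\|^2/N\leq1/N$. Concentration on the sphere gives
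\[
\mathbb P\Big(Z(h)>N^{-1/2}+u\sqrt{S(h)/N}\Big)\leq2e^{-cu^2}.
\]
The pair $(h,U)$ is described by $O(G)$ parameters in $[-M,M]$. The functions $Z$ and $S$ are Lipschitz in these parameters, with constants polynomial in $G$. Take a net of mesh $(MGN)^{-C}$ and $u^2=CG\log(MGN)$. With probability at least $1-1/N$, every admissible neuron satisfies
\begin{equation}\label{eq:ZS}
Z(h)^2\lesssim\frac{1+S(h)\,G\log(MGN)}N\lesssim Q\,S(h)^2,\qquad Q:=\frac{MG^{3/2}\log(MGN)}N .
\end{equation}

Let $J_m$ map the outer coefficients to the output at step $m$. Let $\mathbf c_m$ be these coefficients and $\eta'$ the step size, so that $\eta'\|J_m\|^2\leq1$. Summing \eqref{eq:ZS} over the neurons gives $|J_m^*f|^2\lesssim Q|J_m^*1|^2\leq Q/\eta'$. With $F=J_m\mathbf c_m$ we have
\[
|\mathbf c_{m+1}|^2\leq|\mathbf c_m|^2+2\eta'\ip F{f-F}+\eta'\|f-F\|^2=|\mathbf c_m|^2+\eta'(1-\|F\|^2).
\]
Hence $|\mathbf c_m|^2\leq\eta'm$. If $\|F-f\|\leq1/2$, then $1/4\leq\ip Ff^2\leq|\mathbf c_m|^2|J_m^*f|^2\lesssim mQ$.
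\end{proof}

\subsection{The two corollaries}

\begin{proof}[Proof of Corollary \ref{cor:ritz}]
Let $K^\infty$ be the operator obtained from \eqref{eq:K} by replacing $\mu$ with $1$. It dominates $K$ for every $G$. By \eqref{eq:Ttau} and \eqref{eq:law}, $c\Lambda^{-2}\preceq K^\infty\preceq C\Lambda^{-2}$. The quadratic forms of $K$ and $K^\infty$ thus extend to the dual of $H^1$.

The error evolves by $I-\eta P_G$, where $P_G$ is self-adjoint on $(H^1,a)$ and $a(v,P_Gv)=\ip{\ell_v}{K\ell_v}$ with $\ell_v=a(v,\cdot)$. Define $P_\infty$ from $K^\infty$ in the same way. Since $\|\ell_v\|_{-1}\asymp\|v\|_a$, we have $cI\preceq P_\infty\preceq CI$.

By dominated convergence, $\ip f{(K^\infty-K)f}\to0$ as $G\to\infty$ for $f\in L^2$, and $L^2$ is dense in the dual of $H^1$. Since $0\preceq P_G\preceq P_\infty$, it follows that $P_G\to P_\infty$ strongly. So $(I-\eta P_G)^m\to(I-\eta P_\infty)^m$ strongly, and we take $\eta=1/C$.
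\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:filter}]
The filter multiplies $\mu(\tau/G)$ in \eqref{eq:offset}, and hence in \eqref{eq:K}, by $(1+4G^2\sin^2(\tau/2G))^\gamma$. This factor is $\lesssim(1+|\tau|)^{d-1}$ everywhere and $\gtrsim(1+|\tau|)^{d-1}$ for $|\tau|\leq G$. Integrating \eqref{eq:Ttau} now gives $\|K\|\lesssim\log2G$. In the proof of Lemma \ref{lem:lower} we now have $S(\xi)\gtrsim1$ for $|\xi|\leq G$. That proof then gives $g$ with $\|g\|_K\lesssim\|r_0\|$ and $\|r_0-g\|\lesssim G^{-1}\|r_0\|_{H^1}$. The claim follows from \eqref{eq:spectral}.
\end{proof}

\subsection{Interpolation of noisy data}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Put $\lambda=G/n$ and define $\omega$ by $\omega^{1-d}=\lambda$. The two terms in \eqref{eq:risk} are $\omega^d/n$ and $\omega^{-2s}$. The hypotheses give $\omega\geq n^c$ and $n/\omega^d=G/\omega\geq n^c$. Choose $p$ so large that $G\leq\omega^{2p+1-d}$.

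Write $|g|_n^2=n^{-1}\sum_ig(x_i)^2$, and let $\mathbf K=(K(x_i,x_j))_{i,j}$. For $v\in\R^n$, let $\cI v$ be the interpolant of minimum norm in $\cH_K$; Step 2 shows that it exists. We apply $\cI$ to a function through its sample values.

\emph{Step 1: splitting the kernel.} Write $K=A+R$, where $R$ collects the range $\tau>\omega$ of the integrals in \eqref{eq:K}. Both kernels are positive semidefinite. By Lemma \ref{lem:upper},
\begin{equation}\label{eq:bern}
\omega^{-2p}\|g\|_p^2\lesssim\lambda\|g\|_A^2 .
\end{equation}
By \eqref{eq:nondeg}, and since $d\geq3$,
\begin{equation}\label{eq:rho}
|R(x,y)|\lesssim\varrho(x-y),\quad\varrho(x):=\min(G,|x|^{-1})e^{-c\omega^2|x|^2},\quad\int\varrho\lesssim\lambda,\quad\int\varrho^2\lesssim\omega^{2-d}.
\end{equation}
Keeping only $l=1$ and $G/2\leq\tau\leq G$, and comparing Fourier transforms of Gaussians, we get
\begin{equation}\label{eq:gauss}
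R(x,y)\succeq cG\exp\big(-G^2|z_0(x)-z_0(y)|^2/8\big).
\end{equation}
In particular $R(x,x)\asymp G$.

\emph{Step 2: the sample.} Join two sample points if their distance is at most $\ell=(\log n)/G$. Partition $\Omega$ into equal cubes $Q$ of side $\asymp1/\omega$. Subdivide these into equal cells of side $\asymp\epsilon_0/\omega$, where the constant $\epsilon_0$ is chosen in Step 3. For a large constant $m_0$, the following event $\mathcal E$ has probability $1-o(1)$:
\begin{enumerate}
\item[(i)] every connected component has at most $m_0$ points, and all distances are at least $1/n$;
\item[(ii)] $\max_i\sum_j\varrho(x_i-x_j)\lesssim G$;
\item[(iii)] every cell contains between half and twice its expected number of points.
\end{enumerate}
Indeed, (i) fails with probability $\lesssim n(n\ell^d)^{m_0}+n^{2-d}$, and $n\ell^d\leq n^{-c}$. Given (i), the points within distance $\ell$ of $x_i$ contribute at most $m_0G$ to (ii). The other terms are at most $G/\log n$ and have total mean $\lesssim n\lambda=G$, so Bernstein's inequality gives (ii). Chernoff's bound gives (iii).

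Define $q_i=\prod_{j\neq i}\max\big(1,(G|x_i-x_j|)^{-2}\big)$. Since $d\geq3$ and $n\leq G^d$, independence gives
\begin{equation}\label{eq:qmom}
\E[q_i\mid x_i]\leq(1+CG^{-d})^n\lesssim1,\qquad\E\big[q_i\,\varrho(x_i-x_j)^2\big]\lesssim\omega^{2-d}\quad(j\neq i).
\end{equation}
We claim that on $\mathcal E$,
\begin{equation}\label{eq:gram}
\mathbf K\succeq cG\diag(1/q_i),\qquad q_i\leq n^{2m_0}.
\end{equation}
The second bound follows from (i). For the first, put $u_i=Gz_0(x_i)/2$ and $\Gamma_{ij}=e^{-|u_i-u_j|^2/2}$, so that $\mathbf K\succeq cG\Gamma$ by \eqref{eq:gauss}. For $i$ in a component $\mathcal C$, consider the function
\[
u\mapsto e^{-|u-u_i|^2/2}\prod_{j\in\mathcal C\setminus\{i\}}\Big(1-\frac{(u-u_i)\cdot(u_j-u_i)}{|u_j-u_i|^2}\Big).
\]
It equals $1$ at $u_i$ and vanishes at the other points of $\mathcal C$. In the Hilbert space of the Gaussian kernel, the functions $(u-u_i)^\nu e^{-|u-u_i|^2/2}$ are orthogonal with squared norms $\nu!$. So our function has squared norm $\lesssim q_i$. This shows that $(\Gamma_{\mathcal C}^{-1})_{ii}\lesssim q_i$ for the diagonal block $\Gamma_{\mathcal C}$.

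A positive semidefinite matrix of size at most $m_0$ is dominated by $m_0$ times its diagonal. Hence $\Gamma_{\mathcal C}\succeq c\diag(1/q_i)$. The entries of $\Gamma$ between different components are at most $e^{-c\log^2n}$, which is negligible compared with $n^{-2m_0-1}$. This proves \eqref{eq:gram}.

\emph{Step 3: stability of interpolation.} From now on we work on $\mathcal E$, and expectations over the sample are restricted to it. The rescaled Sobolev embedding on a cube $Q$ reads
\[
\sup_Q\big(|g|^2+\omega^{-2}|\nabla g|^2\big)\lesssim\omega^d\big(\|g\|_{L^2(Q)}^2+\omega^{-2p}\|g\|_{H^p(Q)}^2\big).
\]
Together with (iii) it gives
\begin{equation}\label{eq:mzup}
|g|_n+\omega^{-d/2}\sup|g|\lesssim\|g\|+\omega^{-p}\|g\|_p .
\end{equation}
On a cell, $g$ oscillates by $\lesssim\epsilon_0\omega^{-1}\sup_Q|\nabla g|$. So (iii) also gives $\|g\|\lesssim|g|_n+\epsilon_0(\|g\|+\omega^{-p}\|g\|_p)$, with a constant independent of $\epsilon_0$. For small $\epsilon_0$ we conclude that
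\begin{equation}\label{eq:mzlow}
\|g\|\lesssim|g|_n+\omega^{-p}\|g\|_p .
\end{equation}
Split $g\in\cH_K$ as $g_1+g_2$ with $\|g_1\|_A^2+\|g_2\|_R^2=\|g\|_K^2$. The Schur test, with \eqref{eq:rho} and (ii), gives $\|g_2\|^2+|g_2|_n^2\lesssim\lambda\|g_2\|_R^2$. Applying \eqref{eq:mzlow} and \eqref{eq:bern} to $g_1$, we obtain
\begin{equation}\label{eq:samp}
\|g\|^2\lesssim|g|_n^2+\lambda\|g\|_K^2 .
\end{equation}
Since $\|\cI v\|_K^2=v^T\mathbf K^{-1}v$, the bounds \eqref{eq:gram} and \eqref{eq:samp} imply
\begin{equation}\label{eq:stab}
\|\cI v\|^2\lesssim\frac1n\sum_iq_iv_i^2 .
\end{equation}

\emph{Step 4: the bias.} Let $u\in H^s$ be independent of the sample. Apply Lemma \ref{lem:lower}, with exponent $\gamma$, to the projection of $u$ onto the eigenfunctions of $\Lambda$ with eigenvalues at most $\omega$. This gives $g$ with $\|u-g\|^2+\lambda\|g\|_K^2\lesssim\omega^{-2s}\|u\|_s^2$.

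The function $\cI g-g$ vanishes on the sample and has $\cH_K$-norm at most $\|g\|_K$. So $\|\cI g-g\|^2\lesssim\lambda\|g\|_K^2$ by \eqref{eq:samp}. By \eqref{eq:stab} and \eqref{eq:qmom}, $\E\|\cI(u-g)\|^2\lesssim\|u-g\|^2$. Hence
\begin{equation}\label{eq:bias}
\E\|\cI u-u\|^2\lesssim\omega^{-2s}\|u\|_s^2 .
\end{equation}

\emph{Step 5: the variance.} Let $\mathbf A$ be the Gram matrix of $A$. Write the Gram matrix of $R$ as $\mathbf D+\mathbf R$, where $\mathbf D=\diag(D_i)$ with $D_i\asymp G$ and $\mathbf R$ has zero diagonal. Put
\[
v=(\mathbf A+\mathbf D)^{-1}\zeta,\qquad g_A=\sum_iv_iA(\cdot,x_i),\qquad g_R=\sum_iv_iR(\cdot,x_i).
\]
Since $\mathbf Kv=\zeta+\mathbf Rv$, we have $\cI\zeta=g_A+g_R-\cI(\mathbf Rv)$. Given the sample, the covariance of $v$ is $\preceq CG^{-2}I$. By \eqref{eq:rho}, \eqref{eq:stab} and \eqref{eq:qmom},
\[
\E\|g_R\|^2+\E\|\cI(\mathbf Rv)\|^2\lesssim G^{-2}n\,\omega^{2-d}=\omega^d/n .
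\]
To bound $g_A$, give $\cH_A$ the inner product $[g,g']=\ip g{g'}_A+\sum_ig(x_i)g'(x_i)/D_i$. Then $[g_A,g']=\sum_i\zeta_ig'(x_i)/D_i$ for all $g'$. By \eqref{eq:bern}, \eqref{eq:mzup} and \eqref{eq:mzlow},
\[
\|g\|^2+\omega^{-d}\sup|g|^2\lesssim\lambda[g,g].
\]
So an orthonormal basis $(g_j)$ for $[\cdot,\cdot]$ satisfies $\sum_jg_j(x)^2\lesssim\lambda\omega^d$ for every $x$. Therefore
\[
\E_\zeta\|g_A\|^2\lesssim\lambda\sum_j\E_\zeta[g_A,g_j]^2=\lambda\sigma^2\sum_{i,j}\frac{g_j(x_i)^2}{D_i^2}\lesssim\frac{\lambda^2n\,\omega^d}{G^2}=\frac{\omega^d}n .
\]
Altogether $\E\|\cI\zeta\|^2\lesssim\omega^d/n$.

For the reverse bound, let $e_1,\dots,e_N$ be the first $N=\lfloor\epsilon_1\omega^d\rfloor$ orthonormal eigenfunctions of $\Lambda$. If $\epsilon_1$ is small, \eqref{eq:bias} and Markov's inequality give $\sum_j\|\cI e_j-e_j\|^2\leq N/4$ with probability at least $1-\delta/10$. In that case $\sum_j\|\cI e_j\|^2\geq N/4$. By \eqref{eq:mzup}, the matrix $(e_j(x_i))$ has squared operator norm $\lesssim n$. So $\cI:\R^n\to L^2$ has squared Hilbert--Schmidt norm $\gtrsim N/n$, that is, $\E_\zeta\|\cI\zeta\|^2\gtrsim\omega^d/n$.

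A centered Gaussian vector $Z$ satisfies $\mathbb P(\|Z+u\|^2\leq\epsilon\,\E\|Z\|^2)\leq\sqrt{e\epsilon}$ for every fixed $u$, by Anderson's inequality and Chernoff's bound. We apply this to $Z=\cI\zeta$, given the sample and the initialization.

Put $\hat F=F_0+\cI(y-F_0)$, so that
\[
\hat F-f=\cI\zeta+\cI(f-F_0)-(f-F_0).
\]
The function $F_0$ is independent of the data, and it is conditionally Gaussian with covariance $\Sigma_{L-1}$. So $\|F_0\|_s\lesssim1$ with probability at least $1-\delta/10$. By Steps 4 and 5 and Markov's inequality, $\hat F$ satisfies \eqref{eq:risk} with probability at least $1-\delta/2$.

\emph{Step 6: gradient descent finds $\hat F$.} We may also assume the events of Lemma \ref{lem:init} and Theorem \ref{thm:kernel}, and that the initial residual satisfies $|r_0|_n\lesssim1$. Let $J_\theta$ now be the Jacobian of the sample values, with the norm $|\cdot|_n$ on $\R^n$. Then $\eta\|J_0\|^2\leq1$. By \eqref{eq:gram} and Theorem \ref{thm:kernel}, $J_0J_0^*\succeq\lambda_*I$ with $\lambda_*=cn^{-2m_0-1}$.

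Put $\rho=C\sqrt G/\lambda_*$. The residual satisfies $r_{m+1}=(I-\eta\bar J_mJ_{\theta_m}^*)r_m$, where $\bar J_m$ is the mean Jacobian on the segment from $\theta_m$ to $\theta_{m+1}$. Inside the ball of radius $\rho$, Lemma \ref{lem:jac} gives
\[
\|\bar J_mJ_{\theta_m}^*-J_0J_0^*\|\lesssim\vartheta\sqrt G\rho .
\]
This is at most $\lambda_*/2$ when $W\geq n^C$. By induction, $|r_m|_n\leq(1-\eta\lambda_*/2)^m|r_0|_n$, and the trajectory has length at most $C\sqrt G\,\eta\sum_m|r_m|_n\leq\rho$. So $\theta_m$ converges to a limit $\theta_\infty$ which interpolates the data.

In $\theta_\infty=\eta\sum_mJ_{\theta_m}^*r_m$, replace each $J_{\theta_m}$ by $J_0$. Then linearize $F_{\theta_\infty}$ at $\theta=0$, and replace $K_W$ by $K$. By Lemma \ref{lem:jac} and Theorem \ref{thm:kernel}, each of these steps changes the output by at most $n^{O(1)}W^{-c}$, uniformly on $\Omega$. Hence $F_\infty-F_0=g+E$, where $g$ lies in the span of the $K(\cdot,x_i)$ and $\sup|E|\leq n^{O(1)}W^{-c}$.

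Since $F_\infty$ interpolates, $g=\cI(y-F_0-E)$, and so $F_\infty-\hat F=E-\cI E$. By \eqref{eq:gram} and \eqref{eq:stab}, its norm is at most $1/n$ when $W\geq n^C$. This is negligible in both bounds of \eqref{eq:risk}, and the proof is complete.
\end{proof}

\end{document}
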